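# The Price of Treewidth in Inference from Pairwise Measurements and Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of binary vertex labels from edge measurements flipped with probability $p$ and vertex measurements flipped with probability $1/2-\epsilon$. Foster, Reichman and Sridharan (2017) approach this problem by discarding edges until the graph has small treewidth. We ask how much accuracy this step costs when both the subgraph and the estimator are chosen optimally.

On the $d$-dimensional grid with fixed $\epsilon$, we show that the optimal error per vertex at treewidth $w$ is, up to constants,
$$\sum_{0\le i<d/2}p^{\,d-i}\,w^{-2i/(d-2i)}.$$
For general $\epsilon$, the width needed to match the full grid is of order $p^{-(d-2)/2}+\log\log(1/\epsilon)/\log(1/p)$. If edges may be probed adaptively, the first term disappears, and for fixed $\epsilon$ constant width suffices in every dimension. We also determine the cost for all Cayley graphs of $\mathbb Z^2$ and for the hexagonal lattice, and classify the Cayley graphs of $\mathbb Z^d$ on which a fixed subgraph of constant width attains the optimal rate.

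## 1 Introduction

Exact inference in a binary graphical model of treewidth $w$ takes time $2^{O(w)}n$. A standard way to handle a model of large treewidth is therefore to drop interactions until it becomes tractable (Jung and Shah, 2007; Fix et al., 2012). When the interactions are measurements, this also drops information, and one would like to know how much.

The model of Globerson et al. (2015) gives the question a precise form. We add to it a budget on treewidth.

> **Model 1.** A graph $G=(V,E)$ on $n$ vertices carries unknown labels $Y\in\{\pm1\}^V$. The learner chooses a spanning subgraph $H$ of treewidth at most $w$, whose edges are called *probed*. For each probed edge it sees $X_{uv}$, which is $Y_uY_v$ flipped with probability $p$. For each vertex it sees $Z_v$, which is $Y_v$ flipped with probability $q=1/2-\epsilon$. All flips are independent. The optimal error per vertex is
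> $$R_w(G)=\min_H\ \min_{\hat Y}\ \max_Y\ \frac1n\sum_{v\in V}\Pr(\hat Y_v\ne Y_v).$$

We write $R_\infty$ for the error when every edge is probed. Globerson et al. showed that it is of order $p^2$ on the square grid. Foster, Reichman and Sridharan (2017), henceforth FRS, reached this rate up to logarithms from a zig-zag subgraph of constant treewidth. They reported that discarding edges was equally harmless on the other lattices they examined. We know of no lower bound that takes the width into account.

**Challenges and Results.** A vertex of degree $k$ is mislabeled with probability at least of order $p^{\lceil k/2\rceil}$. A grid vertex can therefore lose one edge for free, but not two. The difficulty is to reduce treewidth while rarely removing several edges at the same vertex, and to keep enough redundancy to pool weak side information over long distances. Our results are as follows.

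- We determine $R_w$ on grids of every dimension (Theorem 1). The obvious subgraphs are polynomially suboptimal. For $d=3$, cutting into cubes or square tubes costs $p^2/w$, while the optimal cost is $p^2/w^2$.
- The necessary width grows only like $\log\log(1/\epsilon)$ as side information fades. With no side information and fixed $p$, width $\Theta(\log\log n)$ is necessary and sufficient (Corollaries 1 and 2).
- For fixed $\epsilon$, adaptive probing attains the full rate $p^d$ with constant width (Theorem 2). Without adaptivity, constant width gives only $p^{\lfloor d/2\rfloor+1}$.
- On a Cayley graph of $\mathbb Z^d$, constant width attains the optimal rate exactly when all but at most one of the generators are collinear (Theorem 5). This covers the ring lattices and the square grid of FRS. It also shows that three of their other examples need a correction (Section 4).

### 1.1 Preliminaries

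We write $\delta_H(S)$ for the set of edges of $H$ leaving $S$, and omit $H$ when it is clear. A *bond* of a connected graph is a minimal nonempty cut; equivalently, both of its sides are connected. Every cut is a disjoint union of bonds.

Lower bounds are proved under the uniform prior on $Y$. We use the degree bound of FRS (their Theorem 3) in the following form. For $q\ge1/4$, every estimator satisfies
$$\Pr(\hat Y_v\neq Y_v)\ \ge\ \tfrac18\,p^{\lceil \deg_H(v)/2\rceil}.\tag{1}$$
To see this, reveal all other labels. If $Z_v$ and $\lceil\deg_H(v)/2\rceil$ specified edges at $v$ are flipped, the wrong label is at least as likely as the right one.

**Parameter range.** Throughout, $0<\epsilon\le1/4$ unless stated otherwise. In our results on grids, $d\ge2$ is fixed and $G$ is the grid on $\{0,\dots,N-1\}^d$, with $N$ a power of two. We assume $p\le p_0(d)$ and
$$N\ge p^{-1/2},\qquad n=N^d\ge 4d\,\epsilon^{-2}\log(1/p).\tag{2}$$
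These conditions make the outer boundary and the global sign negligible. The positive constants $c,C,w_0$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$. The values of $c$ and $C$ may change between occurrences. Proofs are in Appendix B.

## 2 Inference for Cubes

Our subgraphs are assembled from intact cubes, so we treat these first. Let $Q$ be a cube of side $M\ge 6d$, and let $m=M^{d-1}$. A *slice* is a set of $m$ vertices obtained by fixing one coordinate. A vertex is *interior* if it has $2d$ neighbors in $Q$.

Let $\hat Y^Q$ minimize the number of edges $uv$ of $Q$ with $\hat Y^Q_u\hat Y^Q_v\ne X_{uv}$, with ties broken by a fixed rule. This estimator is accurate up to one unknown sign.

**Proposition 1 (Inference in Cubes).** *There is a sign $\sigma_Q$, determined by $Y$ and the edge noise inside $Q$, with the following properties. Call $v$ a mistake if $\sigma_Q\hat Y^Q_v\ne Y_v$.*

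1. *Each interior vertex is a mistake with probability $O(p^d)$.*
2. *With probability at least $1-p^{cm}$, every slice contains at most $m/8$ mistakes. In this case we call $Q$ good.*

## 3 Inference for Grids

### 3.1 Upper Bound: Inference with Dyadic Dissections

Define
$$\Psi(p,w)=\sum_{0\le i<d/2}p^{\,d-i}\,w^{-2i/(d-2i)}.$$

**Theorem 1 (Main Theorem).** *For the $d$-dimensional grid and all $w\ge w_0$,*
$$\Psi(p,w)+\min\{1,\ p^{Cw}\log(1/\epsilon)\}\ \lesssim\ R_w\ \lesssim\ \Psi(p,w)+p^{cw}\log(1/\epsilon).$$
*The lower bound holds for all $w\ge1$. The subgraph attaining the upper bound does not depend on $p$ or $\epsilon$.*

In particular $R_\infty\asymp p^d$, and $R_w\asymp\Psi(p,w)$ when $\epsilon$ is treated as a constant. Posterior marginals on the subgraph, with ties broken at random, are Bayes optimal and have the same risk for every $Y$. The upper bound is therefore attained in time $2^{O(w)}n$.

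**Corollary 1 (Critical Width).** *Fix a sufficiently large constant $\kappa$. For all sufficiently small $p$, the least $w$ with $R_w\le\kappa p^d$ is of order*
$$p^{-(d-2)/2}+\frac{\log\log(1/\epsilon)}{\log(1/p)}.$$

**Corollary 2 (No Side Information).** *Let $\epsilon=0$, drop the second condition in (2), and measure Hamming error up to a global sign. Then Theorem 1 holds with $\log n$ in place of $\log(1/\epsilon)$.*

We now describe the subgraph. For a power of two $L\le N$, the grid splits into *dyadic cubes* of side $L$. The *scale* of an edge $\{x,x+e_a\}$ of $\mathbb Z^d$ is the largest power of two, at most $N$, that divides $x_a+1$. Thus an edge joins different cubes of side $L$ exactly when its scale is at least $L$. Edges leaving the grid have scale $N$.

For $L\ge2$, let $r_L(x)$ be the number of coordinates of $x$ congruent to $0$ or $-1$ modulo $L$. In the cube of side $L$ containing $x$, the smallest face through $x$ has $L^{d-r_L(x)}$ vertices. We will use two immediate facts:

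- **(F1)** If $t$ edges at $x$ have scale at least $L$, then $r_L(x)\ge t$.
- **(F2)** A dyadic cube of side $L$ has $O(L^{d-t})$ vertices with $r_L(x)\ge t$.

Let $\omega=w/C_1$ for a large constant $C_1$. Let $M$ be the largest power of two with $M\le N$ and $m=M^{d-1}\le\omega$. For large $w_0$ and small $p_0$ we have $M\ge6d$. Dyadic cubes of side $M$ are called *cells*. A *corner cell* of a dyadic cube is a cell containing one of its corners.

**Definition 1 (Dissected Grid).** The subgraph $H$ keeps an edge of $G$ with scale $L$ and endpoint $x$ in each of the following cases:

- (i) $L<M$, so that the edge lies inside a cell.
- (ii) $L\ge M$ and $L^{d-r_L(x)}\le\omega$.
- (iii) $L\ge M$ and the edge joins corner cells of two dyadic cubes of side $L$.

The $m$ edges of type (iii) between two cells form a *link*.

Rule (ii) is the same for both endpoints, and it controls degrees. For $d=3$ it leaves each cube of side at most $\omega$ attached along its one-dimensional faces, where a vertex would otherwise lose two edges. Rule (iii) builds a self-similar network that carries signs over long distances.

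> **Algorithm 1: DissectionDecoder**
>
> **Stage 1.** Compute $\hat Y^Q$ for every cell $Q$.
>
> **Stage 2.** Use the links and $Z$ to compute an estimate $\hat\sigma_Q$ of each $\sigma_Q$ (Lemma 2).
>
> **Stage 3.** Label each $v$ by the majority of its $\deg_H(v)$ votes (Lemma 3).

### 3.2 Main theorem: Proof outline

The upper bound rests on three lemmas. The first is purely combinatorial.

**Lemma 1 (Width and Degrees).**

1. *Every dyadic cube of side at least $M$ has $O(\omega)$ boundary edges in $H$.*
2. *Every subgraph of $G$ with this property has treewidth $O(\omega)$.*
3. $\frac1n\sum_v p^{\lceil\deg_H(v)/2\rceil}\lesssim\Psi(p,w)$.

The second shows that errors in the cell signs accumulate with the number of scales, rather than with distance.

**Lemma 2 (Cell Signs).** *From $Z$ and the edges of types (i) and (iii), one can compute signs $\hat\sigma_Q$ with*
$$\Pr(\hat\sigma_Q\ne\sigma_Q)\lesssim p^{2d}+p^{cw}\log(1/\epsilon).$$

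A path $P$ from $v$ to an interior vertex $u$ of a cell $Q$ gives a *vote* $\hat\sigma_Q\hat Y^Q_u\prod_{e\in P}X_e$ for $Y_v$. The corresponding *ideal vote* uses $\sigma_Q$ in place of $\hat\sigma_Q$.

**Lemma 3 (Votes).** *A vertex $v$ in a cell $Q$ can be given $\deg_Q(v)$ votes whose paths stay in $Q$, and one further vote for each edge of $G$ leaving $Q$ at $v$. The path of such a vote uses only that edge and the cell it enters. For every $k$, the probability that at least $k$ of the ideal votes of $v$ are wrong is $O(p^{\min(k,d)})$.*

For $C_1$ large, Lemma 1 shows that $H$ has treewidth at most $w$. If Algorithm 1 errs at $v$, then one of at most $d+1$ cell signs is wrong, or at least $\lceil\deg_H(v)/2\rceil$ ideal votes are wrong. Averaging over $v$ and applying the three lemmas proves the upper bound in Theorem 1.

### 3.3 Upper Bound: Adaptive Probing

Now let the learner choose each probe after seeing the earlier measurements. Each edge still has a single measurement, and the probed graph must have treewidth at most $w$ in every run. Write $R^{\rm ad}_w$ for the optimal error.

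**Theorem 2.** *For the $d$-dimensional grid and all $w\ge w_0$,*
$$p^d\ \lesssim\ R_w^{\rm ad}\ \lesssim\ p^d+p^{cw}\log(1/\epsilon).$$

The idea is to replace rule (ii) by probes made on demand. A vertex needs another vote only when its current votes conflict. Conflicts are rare enough that the requested edges fit within the width budget.

> **Algorithm 2: AdaptiveDecoder**
>
> **Stage 1.** Probe the edges of types (i) and (iii), and compute all $\hat Y^Q$ and $\hat\sigma_Q$. Each vertex collects the votes from its own cell. It lists its edges in $\mathbb Z^d$ that leave the cell, in nondecreasing order of scale.
>
> **Stage 2.** Process the vertices in a fixed order. While neither label has $d$ votes at $v$ and its next listed edge has scale below $p^{-1/2}$, vertex $v$ requests that edge and adds its vote. The request is refused, and $v$ stops, if it would put more than $2d^23^dm$ granted edges on the boundary of a dyadic cube of side at least $M$.
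>
> **Stage 3.** Label each vertex by the majority of its votes.

### 3.4 Lower Bounds: General Tools

Both obstructions in Theorem 1 are special cases of bounds for general graphs. They hold for all $w\ge1$ and $p\le 1/4$.

**Theorem 3.** *Let $\Lambda$ be a possibly infinite graph of maximum degree $\Delta$, and let $a,\theta\in(0,1]$. Suppose every finite vertex set $A$ has at least $a|A|^\theta$ vertices with at most $k$ neighbors in $A$. Then every finite subgraph $G$ of $\Lambda$ satisfies*
$$R_w(G)\ \ge\ c(\Delta,a,\theta)\,p^{\lceil k/2\rceil}\,w^{-(1-\theta)/\theta}.$$

**Theorem 4.** *For an absolute constant $c>0$, every graph $G$ of maximum degree $\Delta\ge1$ satisfies*
$$R_w(G)\ \ge\ c\min\{1,\ p^{17\Delta w}\log(1/\epsilon)\}.$$

To apply Theorem 3 to grids, take a finite $A\subset\mathbb Z^d$ and $0\le t<d$. The inequality of Loomis and Whitney (1949) says that the product of the sizes of the $d$ projections of $A$ onto coordinate hyperplanes is at least $|A|^{d-1}$. Applying it $t$ times gives $t$ coordinates whose deletion leaves at least $|A|^{(d-t)/d}$ distinct points.

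In each fiber of this projection, a point of $A$ maximizing the sum of the deleted coordinates has at most $2d-t$ neighbors in $A$. So Theorem 3 applies with $k=2d-t$ and $\theta=(d-t)/d$. The choice $t=2i$ gives the $i$-th term of $\Psi$. Together with Theorem 4, this proves the lower bound in Theorem 1.

## 4 Concrete Results for Specific Graphs

In this section $\epsilon$ is fixed, and constants may depend on $\epsilon$ and on the lattice. We take $p$ below a constant, $w$ above a constant, and $N$ sufficiently large in terms of $p$ and $w$.

### 4.1 Grid Lattices

**Example 1.** Theorems 1 and 2 give the following rates.

| $d$ | $R_w$ | Critical width | $R_w^{\rm ad}$ |
|---|---|---|---|
| 2 | $p^2$ | $1$ | $p^2$ |
| 3 | $p^3+p^2w^{-2}$ | $p^{-1/2}$ | $p^3$ |
| 4 | $p^4+p^3w^{-1}$ | $p^{-1}$ | $p^4$ |
| 5 | $p^5+p^4w^{-2/3}+p^3w^{-4}$ | $p^{-3/2}$ | $p^5$ |

### 4.2 Other Lattices

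Let $a_1,\dots,a_k$ be nonzero vectors, distinct up to sign, that generate $\mathbb Z^d$, where now $d\geq1$. Join each $x$ to all $x\pm a_j$, and let $G$ be the graph induced on $\{0,\dots,N-1\}^d$. Let $h$ be the largest number of generators on one line through the origin.

**Theorem 5.** *We have $R_\infty\asymp p^k$. Moreover:*

1. *If $d=2$, then $R_w\asymp p^k+p^{\lceil(k+h)/2\rceil}/w$.*
2. *If $d\ge3$, then $R_w\gtrsim p^{k-1}/w^2$.*

*Consequently, some width independent of $p$ gives $R_w\lesssim R_\infty$ if and only if $h\ge k-1$.*

Ring lattices are the cyclic version of the case $h=k$. The square grid has $h=k-1$.

**Example 2 (Triangular Lattice).** Here $k=3$ and $h=1$, so $R_w\asymp p^3+p^2/w$.

**Example 3 (Hexagonal Lattice).** On the hexagonal lattice, $R_w\asymp p^2+p/w$.

Examples 4–6 of FRS assert that their Algorithm 1 has error $\tilde O(p^dn)$ on cubical grids, $\tilde O(p^3n)$ on the triangular lattice and $\tilde O(p^2n)$ on the hexagonal lattice. That algorithm reads only a fixed subgraph of constant width. Taking $p$ to be a small negative power of $n$, Theorem 3 excludes the first bound for $d\ge3$, as well as the other two. The discrepancy arises because those examples compute local cut sizes in the full graph rather than the probed graph. The stated rates are correct for the full graphs, and the main theorem of FRS is not contradicted.

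## 5 Discussion

On grids, the statistical cost of small treewidth has two sources. Vertices that lose several edges impose a polynomial cost, which adaptivity removes. Small separators at many scales impose a doubly logarithmic requirement on the width.

Several questions remain open. We have not determined the constant in the exponent of the side-information term, or whether that term is necessary under adaptive probing. For general generating sets in dimension $d\ge3$ we prove only a lower bound. It would also be interesting to characterize the graphs on which adaptive probing with constant width attains the optimal rate.

## Appendix A. Further discussion of related work

**Tractable subgraphs.** Jung and Shah (2007) and Fix et al. (2012) discard edges in order to approximate an energy or a partition function. Heidari et al. (2019) extend the method of FRS to categorical labels. These works analyze particular procedures, whereas $R_w$ optimizes Hamming error over all subgraphs and estimators.

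**Synchronization on grids.** Decoding blocks up to sign and then fixing the signs with $Z$ is the strategy of FRS. The flipping argument in Proposition 1 is the Peierls argument used by Globerson et al. (2015), and the way we count bonds is due to Babson and Benjamini (1999). Abbe et al. (2017) give a multiscale algorithm that needs no side information, but they place no restriction on width.

**Dissections and fractals.** Our tree decomposition is a nested dissection in the sense of George (1973). The new ingredient is the choice of which separator edges to retain. Eppstein (2013) and Berger et al. (2015) study the treewidth of grids after vertex deletions. The doubly logarithmic term has a precedent in physics: the Ising model on the Sierpiński gasket has a correlation length doubly exponential in the coupling (Gefen et al., 1984). Nested bounded cutsets are a known obstruction to order on such graphs; see arXiv:2612.46137 for a recent use. Theorem 4 gives a quantitative version for all graphs of bounded degree and treewidth.

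## Appendix B. Omitted proofs

Put $\zeta=2\sqrt p$. Call a set of $b$ edges *bad* if at least half of them are flipped. This has probability at most $\zeta^b$.

### B.1 Proofs from Section 2

**Lemma 4.** *Let $Q$ be a cube of any side $M\ge6d$, and let $S\subset Q$ satisfy $0<|S|\le|Q|/2$. Cuts are taken in $Q$, and lines are axis-parallel.*

1. *$S$ meets at most $3|\delta(S)|$ lines in each direction.*
2. *$|\delta(S)|\ge\deg_Q(v)$ for every $v\in S$.*
3. *For each $v$, at most $C^b$ such sets $S\ni v$ have $\delta(S)$ equal to a bond of size $b$.*

**Proof.** (1) Join each ordered pair of vertices by the path that corrects the coordinates in order. Each edge lies on at most $M^{d+1}$ of these paths. Hence $|S|M^d/2\le|\delta(S)|M^{d+1}$, that is, $|S|\le2M|\delta(S)|$. In a given direction, at most $2|\delta(S)|$ lines are therefore contained in $S$. Every other line meeting $S$ contains a cut edge.

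Since $d\ge2$, it follows that each coordinate takes at most $3|\delta(S)|$ values on $S$.

(2) We may assume $|\delta(S)|<2d$. Then $S$ contains no whole line, so every line meeting $S$ contains a cut edge. The lines through $v$ give $d$ cut edges.

There are $\deg_Q(v)-d$ directions $a$ in which $v$ has two neighbors, and each gives one more cut edge. If neither neighbor is in $S$, the line through $v$ contains a second one. Otherwise, take the line in direction $a+1 \pmod d$ through a neighbor in $S$. These additional lines avoid $v$ and have distinct directions, so no edge is counted twice.

(3) Call two edges adjacent if they lie on a common unit square. A bond is connected under this relation. Indeed, each of its components meets every square in an even number of edges. Squares generate the cycle space of $Q$, so each component is itself a cut, and minimality leaves only one component.

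The set $S$ is connected, so it lies within $\ell_\infty$-distance $3b$ of $v$. This leaves $O(b^d)$ choices for one edge of the bond. The adjacency relation has bounded degree, so at most $C^b$ connected sets of size $b$ contain that edge. ∎

**Proof of Proposition 1.** Let $D=\{v:\hat Y^Q_v\ne Y_v\}$. By a fixed rule, split $\delta(D)$ into disjoint bonds $\delta(S_1),\dots,\delta(S_t)$ with $|S_j|\le|Q|/2$. Each bond is bad, since otherwise flipping $S_j$ would improve $\hat Y^Q$.

As $Q$ is connected, $D$ is either the symmetric difference of the $S_j$ or its complement. Set $\sigma_Q=1$ in the first case and $\sigma_Q=-1$ in the second. All mistakes then lie in $\bigcup_jS_j$. By Lemma 4, an interior vertex is a mistake with probability at most $\sum_{b\ge2d}(C\zeta)^b\lesssim p^d$.

Suppose a slice has more than $m/8$ mistakes. By Lemma 4(1), the bonds of those $S_j$ that meet the slice have total size more than $m/24$. Disjoint bonds are bad independently. A union bound over families of disjoint bonds bounds the probability of this event by
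$$\zeta^{m/48}\prod_S\bigl(1+\zeta^{|\delta(S)|/2}\bigr)\ \le\ \zeta^{m/48}\exp\Bigl(m\sum_{b\ge1}(C\sqrt\zeta)^b\Bigr)\ \le\ \zeta^{m/48}e^m.$$
Here $S$ ranges over the sides of bonds that meet the slice and have size at most $|Q|/2$. Summing over the $dM$ slices gives at most $p^{cm}$. ∎

### B.2 Analysis of DissectionDecoder

**Proof of Lemma 1.** (1) Let $B$ have side $L\ge M$. Consider a kept edge leaving $B$ at $x\in B$. Its scale is some $L'\ge L$.

If it has type (ii), then $r_L(x)\ge r_{L'}(x)$ gives $L^{d-r_L(x)}\le\omega$. So $x$ lies on a face of $B$ with at most $\omega$ vertices, and $B$ has $3^d$ faces. If it has type (iii), it leaves one of the at most $2^d$ corner cells of $B$. Each of these has at most $2dm$ boundary edges.

(2) Use the tree of dyadic cubes, with the cells as leaves. The bag of a non-leaf cube consists of the endpoints of all edges of the subgraph that leave its children. Replace each leaf $Q$ by a path of bags. Each of these holds two consecutive slices of $Q$ in the first direction, together with the endpoints of all edges leaving $Q$.

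All bags have size $O(\omega)$, and they cover all vertices and edges. A vertex with no edge leaving its cell occurs only in consecutive bags. An edge $uv$ between cells places $u$ in all bags of both cells and in all bags on the tree path between them. So the bags containing any given vertex form a subtree.

(3) Vertices of degree $2d$ contribute at most $p^d$. Suppose $\deg_H(v)=2d-t$ with $t\ge1$. Let $L$ be the least scale among the $t$ edges of $\mathbb Z^d$ missing at $v$. By (F1), $r_L(v)\ge t$.

By (F2), the vertices with $L=N$ form a fraction $O(N^{-t})=O(p^{t/2})$. They contribute $O(p^{t/2}p^{d-\lfloor t/2\rfloor})=O(p^d)$.

If $L<N$, an edge of scale $L$ failed rule (ii), so $L^{d-t}>\omega$. Hence $t<d$. Summing (F2) over these $L$ shows that such vertices form a fraction $O(\omega^{-t/(d-t)})$. Their contribution is at most a constant times the term $i=\lfloor t/2\rfloor$ of $\Psi$. ∎

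**Proof of Lemma 2.** Fix $Y$.

*Links.* For a link between $Q$ and $Q'$, estimate $\sigma_Q\sigma_{Q'}$ by the majority of $\hat Y^Q_uX_{uv}\hat Y^{Q'}_v$ over its $m$ edges. If both cells are good, an error requires at least $m/4$ of these edges to be flipped. So each link is wrong with probability at most $\eta=p^{cm}$.

Links with no cell in common err independently. Any $k$ links include at least $k/(4d)$ that pairwise share no cell. Therefore, among any $b$ distinct links, at least half are wrong with probability at most $z^b$, where $z=2\eta^{1/(8d)}$. After decreasing $c$, we have $z\le p^{cm}$.

*Networks.* A *network* is a two-terminal graph built from distinct links by series and parallel composition, where identified terminals must represent the same cell. Its *weight* is $\sum_Fz^{|F|}$, summed over the minimal edge sets $F$ that separate its terminals. A single link has weight $z$. Weights add in series and multiply in parallel.

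Assign signs to the nodes of a network so as to disagree with as few link estimates as possible. If the product of the terminal signs is wrong, then the cut around the wrongly signed nodes contains a bond separating the terminals. By optimality, at least half of the links of this bond are wrong. So the product is wrong with probability at most the weight.

*Crossing a cube.* Say that a dyadic cube of side $2^jM$ has *level* $j$. Let $\ell\ge0$ be the least level whose cubes have at least $4d\epsilon^{-2}\log(1/p)$ vertices. It exists by (2). Assume for now that $25\ell^2z\le1$.

We claim that in a cube of level $j\le\ell$, any two corner cells differing in one coordinate are joined by a network of weight at most $z$ inside the cube. We call this network a *crossing*. At level $0$ there is one cell and the crossing is empty.

For $j\ge1$, use induction. Index the cells by $\{0,\dots,2^j-1\}^d$. By symmetry the terminals are $(0,0)$ and $(2^j-1,0)$, where omitted coordinates are zero. Put $I_i=[2^i,2^{i+1}-1]$ and $J_i=[0,2^i-1]$. We build two routes from $(0,0)$.

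- For $i=0,\dots,j-2$, the first route takes the link from $(2^i-1,0)$ to $(2^i,0)$ and crosses $I_i\times J_i^{d-1}$ in the first direction. It ends at $(2^{j-1}-1,0)$.
- For $i=0,\dots,j-1$, the second route takes the link from $(0,2^i-1)$ to $(0,2^i)$ and crosses $J_i\times I_i\times J_i^{d-2}$. The crossing is in the second direction for $i<j-1$ and in the first direction for $i=j-1$. It ends at $(2^{j-1}-1,2^{j-1})$.

Extend each route by the link across the middle of the first coordinate, and then by its own mirror image. Every link used joins corner cells at its own scale, so it is present by rule (iii). The crossed cubes are pairwise disjoint. The connecting links are distinct and lie inside none of these cubes.

Each route is a series of at most $4j+1\le5j$ networks of weight at most $z$. The parallel composition of the two routes has weight at most $(5jz)^2\le z$, which proves the claim.

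*Relative signs.* Let $B$ be a cube of level $\ell$, and let $Q_0$ be its lowest corner cell. For a cell $Q\subseteq B$, consider the lowest corner cells of the cubes of levels $0,\dots,\ell$ that contain $Q$. One passes from each of these to the next using at most $d$ links and $d$ crossings.

Multiplying the corresponding estimates gives a sign $\gamma_Q$, computed from $X$ alone, that differs from $\sigma_Q\sigma_{Q_0}$ with probability at most $2d\ell z$. If instead $25\ell^2z>1$, choose $\gamma_Q$ arbitrarily. In both cases,
$$\Pr(\gamma_Q\ne\sigma_Q\sigma_{Q_0})\lesssim\ell\sqrt z.\tag{3}$$

*Side information.* By Markov's inequality, with probability $1-O((\ell+1)p^{cm})$ at least $7/8$ of the cells of $B$ are good and have $\gamma_Q$ correct. On this event, $\gamma_Q\hat Y^Q_v=\sigma_{Q_0}Y_v$ for at least $3/4$ of the vertices of $B$. Let
$$U=\sum_{Q\subseteq B}\sum_{v\in Q}\gamma_Q\hat Y^Q_vZ_v,\qquad \hat\sigma_Q=\gamma_Q\,\mathrm{sign}(U).$$
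Given such an $X$, the mean of $\sigma_{Q_0}U$ is at least $\epsilon|B|$. By Hoeffding's inequality, $\sigma_{Q_0}U\le0$ with probability at most $e^{-\epsilon^2|B|/2}\le p^{2d}$. Hence
$$\Pr(\hat\sigma_Q\ne\sigma_Q)\lesssim p^{2d}+(\ell+1)p^{cm}.$$

If $M=N$, then $\ell=0$ and $m\ge p^{-1/2}$, so this is $O(p^{2d})$. Otherwise $m\gtrsim w$ and $\ell+1\lesssim\log(1/\epsilon)\log(1/p)$. Decreasing $c$ absorbs the factor $\log(1/p)$. ∎

**Proof of Lemma 3.** If $v$ is interior, use $2d$ empty paths. Otherwise, choose a cube $Q'\subseteq Q$ of side $6d$ that contains $v$ and all its neighbors in $Q$. At most a third of the vertices of $Q'$ are non-interior. By Lemma 4(2), every cut of $Q'$ separating $v$ from the interior of $Q'$ has at least $\deg_Q(v)$ edges. Menger's theorem gives $\deg_Q(v)$ edge-disjoint paths in $Q'$ from $v$ to its interior.

The edges leaving $Q$ at $v$ enter distinct cells. Extend each by at most $d$ steps to an interior vertex of its cell.

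All these paths are edge-disjoint and have bounded length. By Proposition 1, the probability that one of their terminal vertices is a mistake is $O(p^d)$. If none is, then $k$ wrong ideal votes require $k$ flips among a bounded number of edges. ∎

### B.3 Analysis of AdaptiveDecoder

**Proof of Theorem 2.** The lower bound follows from (1) with $H=G$. Edges leaving the grid have scale $N\ge p^{-1/2}$, so they are never requested. The refusal rule and Lemma 1 bound the treewidth by $O(\omega)$ in every run, and this is at most $w$ for large $C_1$.

Define the *ideal process* by using ideal votes and granting all requests.

*Error of the ideal process.* Suppose exactly $t$ of the listed edges of $v$ have scale at least $p^{-1/2}$. Then $v$ stops either with $d$ votes for one label or with $2d-t$ votes in total. In both cases an error requires at least $d-\lfloor t/2\rfloor$ wrong votes. By (F1) and (F2), such vertices form a fraction $O(p^{t/2})$. Lemma 3 now bounds the average error by $O(p^d)$.

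*Requests on one boundary.* Fix a dyadic cube $B$ of side $L$ with $M\le L<p^{-1/2}$. Suppose $u$ requests an edge of $\delta_G(B)$ when $t\ge1$ edges, including this one, remain on its list. All $t$ have scale at least $L$, so $r_L(u)\ge t$. Since $u$ lies in $B$ or an adjacent cube, there are $O(L^{d-t})$ candidates for $u$.

At that moment $u$ holds $2d-t$ votes, of which at most $d-1$ are right. So at least $d-t+1$ are wrong. By Lemma 3, the expected number of ideal requests on $\delta_G(B)$ is at most
$$C\sum_{t=1}^dL^{d-t}p^{d-t+1}\lesssim p.$$

The ideal requests made from a cell depend only on the noise in that cell, on its boundary, and in the adjacent cells. Split the cells into $3^d$ classes according to their indices modulo $3$. Within a class, cells make their requests independently.

Call $B$ *overloaded* if more than $2d^23^dm$ edges of $\delta_G(B)$ are requested in the ideal process. Each cell requests at most $2dm$ edges. So if $B$ is overloaded, some class contains $d+1$ cells that request edges of $\delta_G(B)$. By independence, this has probability at most $3^d(Cp)^{d+1}$.

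*Comparison with the algorithm.* Fix $v$ and consider two events.

The first is that some cube of side in $[M,p^{-1/2})$ containing $v$ or a neighbor of $v$ is overloaded. There are $O(\log(1/p))$ such cubes, so this has probability $O(p^d)$.

The second is that $\hat\sigma_Q\ne\sigma_Q$ for some cell within $\ell_\infty$-distance $p^{-1/2}+3$ of $v$. There are $O(p^{-d/2})$ such cells. By Lemma 2, for large $w_0$ this has probability $O(p^d+p^{cw/2}\log(1/\epsilon))$.

If the second event fails, all actual requests on the boundaries of these cubes are also ideal requests. If both events fail, $v$ is never refused and collects exactly its ideal votes. Adding the three error bounds proves the theorem. ∎

### B.4 Proofs of the lower bounds and corollaries

We use a standard consequence of small treewidth.

**Lemma 5.** *Let $H$ have $n$ vertices, maximum degree at most $\Delta$, and treewidth at most $w$, where $w\ge1$. For every $s\ge1$, its vertices can be partitioned into parts of size at most $s$ with at most $2\Delta wn/s$ edges between parts.*

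**Proof.** Root a tree decomposition. While more than $s$ vertices remain, choose a lowest node whose subtree covers more than $s$ remaining vertices. Make each remaining vertex of its bag a singleton part. The other remaining vertices of the subtree fall into components of size at most $s$, which also become parts. Remove all these vertices and continue. Whatever is left at the end forms one part.

There are at most $n/s$ steps. Each cuts only edges at the at most $w+1$ vertices of one bag. ∎

**Proof of Theorem 3.** Apply Lemma 5 to the probed graph $H$ with $s^\theta=8\Delta w/a$. Each part $A$ has at least $a|A|^\theta\ge a|A|s^{\theta-1}$ vertices with at most $k$ neighbors in $A$. In total there are at least $8\Delta wn/s$ such vertices.

At most $4\Delta wn/s$ vertices meet an edge between parts. So at least $4\Delta wn/s\asymp nw^{-(1-\theta)/\theta}$ vertices have degree at most $k$ in $H$. Now apply (1). ∎

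**Proof of Theorem 4.** Fix $H$. Generate the edge noise by *erasing* each edge with probability $2p$ and reporting a fair coin on erased edges. Reveal the erasures, and call the components of the unerased edges *clusters*. The edge data then determine $Y$ up to an independent uniform sign on each cluster.

We claim that for every $\tau\ge1$ and a uniformly random vertex $v$,
$$\Pr(\text{the cluster of }v\text{ has size at most }\tau)\ \ge\ c\min\{1,\ p^{17\Delta w}\log\tau\}.\tag{4}$$

Let $s_j=(32\Delta w)^j$ for $0\le j<J$, where $J=1+\lfloor\log\tau/\log(32\Delta w)\rfloor$. Apply Lemma 5 with each $s_j$. Let $F_j$ be the set of edges between parts, and let $A_j$ be the part containing $v$. Then
$$\mathbb E|\delta(A_j)|\le\frac{2|F_j|s_j}n\le4\Delta w,\qquad
\Pr\Bigl(\delta(A_j)\cap\bigcup_{i>j}F_i\ne\emptyset\Bigr)\le\sum_{i>j}\frac{2|F_i|s_j}{n}\le\frac14.$$

Call $j$ *useful* if $|\delta(A_j)|\le16\Delta w$ and $\delta(A_j)$ avoids every $F_i$ with $i>j$. Each $j$ is useful with probability at least $1/2$. So with probability at least $1/3$, at least $J/4$ indices are useful.

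The cuts at useful indices are pairwise disjoint. Each is entirely erased with probability at least $p^{16\Delta w}$, and this confines the cluster of $v$ to at most $\tau$ vertices. The probability in (4) is therefore at least $\frac13(1-\exp(-Jp^{16\Delta w}/4))$. Since $J\ge cp^{\Delta w}\log\tau$, this proves (4).

Take $\tau=\epsilon^{-2}$. For a cluster of size $k\le\tau$, the two possible laws of its vertex measurements have Bhattacharyya coefficient $(1-4\epsilon^2)^{k/2}$. The Bayes error of a binary test is at least a quarter of the square of this coefficient. So the sign of the cluster is misjudged with probability at least $\frac14(3/4)^{16}$. ∎

**Proof of Corollary 1.** If $w\ge p^{-(d-2)/2}$, every term of $\Psi$ is at most $p^d$. If also $cw\ge d+\log\log(1/\epsilon)/\log(1/p)$ and $w\ge w_0$, then $R_w\lesssim p^d$.

Conversely, suppose $R_w\le\kappa p^d$. For small $p$ this forces $p^{Cw}\log(1/\epsilon)\le1$. For $d\ge3$, the term $i=1$ also forces $w\gtrsim p^{-(d-2)/2}$. ∎

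**Proof of Corollary 2.** For the upper bound, take $B=G$ in the proof of Lemma 2, so that $\ell\le\log_2N$. Use $\gamma_Q$ in place of $\hat\sigma_Q$. The votes now estimate $\sigma_{Q_0}Y_v$, and (3) replaces Lemma 2.

For the lower bound, suppose a fraction $x$ of the labels is wrong up to sign. Then the fraction of wrong products $\hat Y_u\hat Y_v$ is $2x(1-x)\le2x$, so it suffices to bound the error on products.

For $u\ne v$, the argument for (1) applies to $Y_uY_v$, because it reveals $Y_u$. With the degree count in Theorem 3, this gives the term $\Psi$. A product across two different clusters is guessed wrongly with probability $1/2$. So (4) with $\tau=n/2$ gives the other term. ∎

### B.5 Proofs from Section 4

**Lemma 6.** *Fix $\epsilon$, $s_0$, integers $\lambda\le2k$, and a bound on the degrees of $H$. Suppose that every connected $S\ni v$ with $|S|\le\sqrt N$ and $|\delta_H(S)|<2k$ satisfies $|S|\le s_0$ and $|\delta_H(S)|\ge\lambda$. Then for small $p$, the maximum likelihood labeling given $(X,Z)$ errs at $v$ with probability $O(p^{\lceil\lambda/2\rceil})+o_N(1)$.*

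**Proof.** Suppose it errs at $v$, and let $S$ be the component of $v$ among the wrongly labeled vertices. Flipping $S$ in the estimate cannot increase the likelihood. Equivalently, flipping $S$ in $Y$ does not decrease it. For fixed $S$, the Bhattacharyya bound shows that this has probability at most $\rho^{2|S|}\zeta^{|\delta(S)|}$, where $\rho=(1-4\epsilon^2)^{1/4}$.

Consider bond percolation in which edges are open with probability $\rho$. Summing the probabilities of the possible clusters of $v$ gives
$$\sum_{S\ni v\text{ connected}}\rho^{|S|}(1-\rho)^{|\delta(S)|}\le1.$$
Assume $\zeta\le1-\rho$. Then sets with $|\delta(S)|\ge2k$ contribute at most $(\zeta/(1-\rho))^{2k}\lesssim p^k$. Sets with $|S|>\sqrt N$ contribute at most $\rho^{\sqrt N}$.

Boundedly many sets remain, each of size at most $s_0$. For small $p$, one edge measurement outweighs $s_0$ vertex measurements in the likelihood. So $\delta(S)$ must be bad, which has probability $O(p^{\lceil\lambda/2\rceil})$. ∎

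For all but an $o_N(1)$ fraction of the vertices $v$, the sets in the hypothesis of Lemma 6 do not reach the boundary of the box. We may therefore check the hypothesis in the infinite lattice.

**Proof of Theorem 5.** Every finite nonempty set has at least two boundary edges for each generator. Lemma 6 and (1) give $R_\infty\asymp p^k$.

*Lower bound for $d=2$.* Choose $T$ so large that no vector $\nu$ of length $T$ satisfies $|\langle\nu,a\rangle|\le|a|^2/2$ for two linearly independent generators $a$.

A finite set $A$ meets at least $\sqrt{|A|}$ rows or at least that many columns; say rows. For each such row, slide a disc of radius $T$ centered on the row in from the far right, until it first touches $A$ at a point $x$. Each $x$ arises from at most $2T+1$ rows.

Let $\nu$ be the vector from $x$ to the center of the disc. If both $x+a$ and $x-a$ lie in $A$, then $|\nu\pm a|\ge T$, so $|\langle\nu,a\rangle|\le|a|^2/2$. All such generators are therefore collinear, and $x$ has at most $k+h$ neighbors in $A$. Apply Theorem 3 with $\theta=1/2$.

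*Upper bound for $d=2$.* Choose integer coordinates $(f,g)$ on $\mathbb Z^2$ in which $h$ of the generators have $f=0$. Put $\alpha=\max_j|f(a_j)|$. Keep the edges inside the strips $\{jW\le f<(j+1)W\}$. Sweeping each strip by $g$ shows that the treewidth is $O(W)$. We may thus take $W\asymp w$ with $W>(k+2)\alpha$.

Let $S$ be finite and connected in a strip, with $|\delta(S)|<2k$. Each value of $f$ on $S$ accounts for at least two cut edges. So $f$ takes fewer than $k$ values on $S$, within a range of less than $k\alpha$. Hence $S$ is at $f$-distance at least $\alpha$ from one side of the strip.

For each generator $a$ with $f(a)\ne0$, every coset of $\mathbb Za$ that meets $S$ gives a cut edge pointing toward that side. Each generator with $f(a)=0$ gives at least two cut edges. It follows that $|S|\le2k^2$ and $|\delta(S)|\ge2h+(k-h)=k+h$.

If $S$ were at distance at least $\alpha$ from both sides, the same count would give $|\delta(S)|\ge2k$. So $S$ lies within $(k+1)\alpha$ of a side. Lemma 6 now applies with $\lambda=k+h$ to a fraction $O(1/W)$ of the vertices, and with $\lambda=2k$ to the rest.

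*Dimension $d\ge3$.* Three linearly independent generators split the lattice into copies of the grid $\mathbb Z^3$. Apply the projection argument of Section 3.4 with $t=2$ in each copy. Since $x^{1/3}$ is subadditive, every finite $A$ has at least $|A|^{1/3}$ vertices with at most $2k-2$ neighbors in $A$. Theorem 3 gives $R_w\gtrsim p^{k-1}/w^2$.

*Classification.* For $d=1$ we have $h=k$, and $G$ itself has bounded treewidth. For $d=2$, we have $\lceil(k+h)/2\rceil=k$ exactly when $h\ge k-1$. For $d\ge3$ we have $h\le k-2$, and part 2 applies. ∎

**Proof of Example 3.** Realize the hexagonal lattice on $\mathbb Z^2$. Keep all horizontal edges, and join $(x,y)$ to $(x,y+1)$ when $x+y$ is even.

Each row induces a two-way infinite path, and so does each pair of columns $\{2j,2j+1\}$. A row and a column pair share two vertices. So a finite set $A$ meets at least $\sqrt{|A|/2}$ paths from one of these two families. Each such path contains a vertex of $A$ with at most two neighbors in $A$. Theorem 3 and (1) give $R_w\gtrsim p^2+p/w$.

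For the upper bound, keep the edges inside strips of $W\asymp w$ rows, with $W\ge2$. A finite connected set with fewer than four boundary edges is an interval of one row with at most one vertical edge in the strip. It therefore has at most three vertices. It has only two boundary edges only if it is a single vertex whose vertical edge was discarded, and such vertices form a fraction $O(1/W)$. Apply Lemma 6 with $k=2$, taking $\lambda=2$ at these vertices and $\lambda=3$ elsewhere. ∎
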